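# A CAPACITY THRESHOLD FOR GENERAL AGENTS THAT LEARN WITHOUT RESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A general agent can store knowledge of its world in advance or acquire it online. Recent work shows that the two can be exchanged smoothly when online samples come from a simulator and incur no regret. We ask what remains of this exchange when there are no resets and every step counts. Consider worlds with $S$ states, $A$ actions, effective horizon $H\ge S$ and all transition probabilities at least $1/(2S)$, and agents that must do well for every transition reward. Regret $\widetilde O(\sqrt{SAH})$ is attainable with nothing stored. We prove that regret stays $\Omega(\sqrt{SH})$ until the agent stores nearly $\frac d2\log_2\min\{S,H/S\}$ bits, where $d=SA(S-1)$. For fixed $A$ and polynomial horizons, an upper bound matches this threshold to first order. When $S\le H\le S^2$, regret $o(\sqrt{SH})$ requires asymptotically as many bits as suffice for an agent that never learns.

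## 1 INTRODUCTION

An agent that serves many goals needs detailed knowledge of its environment (Richens et al., 2025). *General Agents Must Learn Online* (Anonymous, 2026) measures this knowledge in bits. Its Theorem 1 shows that a frozen agent with regret $\delta<1/8$ for all rewards must retain $d\log_2\frac1{8\delta}$ bits, where $d$ is the number of free parameters in the transition kernel. Its Theorem 3 gives an achievable linear tradeoff between retained bits and online interactions. Together these suggest that an agent which is too small for its world should store what it can and learn the rest.

The two agents in this comparison are scored differently. The frozen agent pays from its first action. The adaptive agent first queries a simulator, and only its subsequent policy is evaluated. A natural strengthening would establish the tradeoff with both agents held to the same regret criterion.

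We show how far such a strengthening can go. Our main results concern *mixing worlds*, in which every transition probability is at least $1/(2S)$, so that exploration is easy and no mistake is permanent.

- *Partial knowledge does little.* For $H\ge S$, an agent with any fixed fraction less than one of $\frac d2\log_2\min\{S,H/S\}$ bits has regret $\Omega(\sqrt{SH})$ for some world and reward. This holds with unlimited online memory and computation (Theorem 1 and Corollary 1).
- *The required capacity jumps.* For fixed $A$, and $H$ and $\delta$ that are powers of $S$, the capacity is zero above the regret scale $\sqrt{SH}$. Below that scale it is, to first order, $d\log_2\left(\frac H\delta\min\{1,S^{3/2}/\delta\}\right)$ when $H>S$ (Theorem 2 and Corollary 2).
- *One irreversible choice removes the zero-capacity regime.* Over all kernels, every adaptive agent needs $(1-2/S)\,d\,(\log_2(H/\delta)-O(1))$ bits (Theorem 3).

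Our bounds do not match in their dependence on $A$. Section 4.3 discusses this and the other limits of the results.

## 2 PRELIMINARIES

**Environments.** An MDP has $S\ge2$ states, $A\ge2$ actions, a kernel $P$ with rows $P_{s,a}$, and a discount factor $\gamma\in[\frac12,1)$. A reward is any function $r(s,a,s')\in[0,1]$. We write
$$H=\frac1{1-\gamma},\qquad d=SA(S-1),\qquad \ell=\ln(SAH).$$
The uniform distribution on states is $u$, and $\operatorname{avg}_s$ is the average over states. The notation $x\lesssim y$ means $x\le Cy$ for an absolute constant $C$. All maps are measurable.

**Agents.** As in Anonymous (2026), offline training ends before the reward is revealed.

**Definition 1 (agent).** *An agent consists of an encoder $P\mapsto c(P)\in\mathcal C$ and a possibly randomized policy that chooses each action from the code $c$, the reward $r$ and the history. Its capacity is $B=\log_2|\mathcal C|$. It is frozen if the policy uses the history only through the current state.*

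The encoder sees $P$ exactly. After deployment, the agent observes only its own trajectory.

**Value functions.** Let $V^\pi(s)$ be the expected discounted return from $s$, and let $V^*$ and $Q^*$ be the optimal value functions. Put $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)\ge0$. Telescoping the Bellman equation gives, for every policy,
$$V^*(s_0)-V^\pi(s_0)=\mathbb E\sum_{t\ge0}\gamma^t\operatorname{gap}(s_t,a_t).\tag{1}$$

**Definition 2 (regret).** *An agent has regret $\delta$ on a family of kernels if (1) is at most $\delta$ for every kernel in the family, every reward and every initial state.*

This is Definition 2 of Anonymous (2026), applied to adaptive agents from time zero.

## 3 MIXING WORLDS

**Where should online learning work best?** Traps obstruct learning for reasons unrelated to the size of the world (see, e.g., Kosoy, 2019). The following family excludes them.

**Definition 3 (mixing worlds).** *$\mathcal F_{\rm mix}$ is the set of kernels with $P(s'\mid s,a)\ge\frac1{2S}$ for all $s,a,s'$.*

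This family is a copy of the full tabular family scaled by one half, so it still has $d$ degrees of freedom. Our bounds are expressed through the following number of bits per degree of freedom:
$$\Lambda(\delta)=\log_2\left(\frac H\delta\,\min\left\{1,\frac{S^{3/2}}\delta\right\}\right).$$

## 4 THEORETICAL CHARACTERIZATIONS

### 4.1 Lower bound for adaptive general agents

**How much must a learner store?**

**Theorem 1 (capacity of learners).** *There are absolute constants $C,\kappa>0$ with the following property. Let $0<\delta\le\min\{H,\sqrt{SH}\}$ and $\beta=\delta/\sqrt{SH}$. Every agent with regret $\delta$ on $\mathcal F_{\rm mix}$ satisfies both*
$$B\ge d\big[(1-C\beta^\kappa)\Lambda(\delta)-C\big]\qquad\text{and}\qquad B\ge d\big[\Lambda(\delta)-C-C\beta^\kappa\log_2S\big].$$

The proof is in Appendix A.

**Intuition.** We write the parameters of the kernel in binary and recover them one digit at a time by simulating the agent. Recovering a digit requires auxiliary observations, but these carry far less information than the digit does. The remainder must come from the code.

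The main difficulty is the choice of rewards. A hard reward must be aligned with the unknown part of the kernel. Such a reward leaks information, which a code that couples different rows might exploit. We therefore align the reward on a hidden random set of states and complete it elsewhere by conditional resampling. The completed reward is exactly independent of the hidden set.

### 4.2 Matching adaptive general agents

**Theorem 2 (achievable capacity).** *For an absolute constant $C$, the following hold on $\mathcal F_{\rm mix}$ with deterministic policies.*

1. *An agent with $B=0$ has regret $C\sqrt{SAH\ell}$.*
2. *For every $\delta\in(0,H]$, a frozen agent has regret $\delta$ with $B\le d\log_2(CH/\delta)$.*
3. *For every $\delta\in(0,H]$, an agent has regret $\delta$ with*
$$B\le d\log_2\left(5+\frac{CH}\delta\min\left\{1,\frac{S^{3/2}A\ell}\delta\right\}\right).$$

The proof is in Appendix B. The third agent learns the leading digits of the relevant rows online and reads the later digits from its code. Theorems 1 and 2 locate a threshold.

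**Corollary 1 (capacity threshold).** *Let $H\ge S$ and $B^\circ=\frac d2\log_2\min\{S,H/S\}$.*

1. *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$, depending only on $\epsilon$, such that no agent with $B\le(1-\epsilon)B^\circ$ has regret $c_\epsilon\sqrt{SH}$ on $\mathcal F_{\rm mix}$.*
2. *For every $\beta\in(0,1]$, regret $\beta\sqrt{SH}$ on $\mathcal F_{\rm mix}$ is attainable with $B\le B^\circ+d\log_2(CA\ell/\beta^2)$.*

*Proof.* At $\delta=\beta\sqrt{SH}$ we have $\Lambda=\log_2\min\{\sqrt{H/S}/\beta,\sqrt S/\beta^2\}$. Hence
$$B^\circ/d+\log_2(1/\beta)\le\Lambda\le B^\circ/d+2\log_2(1/\beta).$$
For part 1, apply Theorem 1 with $\beta$ so small that $C\beta^\kappa\le\epsilon$ and $(1-\epsilon)\log_2(1/\beta)>C$. Part 2 follows from Theorem 2. ∎

Substituting powers of $S$ into the two theorems gives the first-order capacity.

**Corollary 2 (three regimes).** *Fix $A$, $h>1$ and a real number $v$, and let $H=S^h$ and $\delta=S^v$. Let $B^*$ be the least capacity that permits regret $\delta$ on $\mathcal F_{\rm mix}$. Then*
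$$\lim_{S\to\infty}\frac{B^*}{d\log_2S}=\begin{cases}h-v,& v\le\frac32\text{ and }v<\frac{h+1}2,\\[2pt] h+\frac32-2v,&\frac32\le v<\frac{h+1}2,\\[2pt] 0,&v>\frac{h+1}2.\end{cases}$$

At $v=\frac{h+1}2$ the limit jumps from $\frac12\min\{h-1,1\}$ to zero.

### 4.3 Interpretation for big worlds

**All or nothing.** The middle regime is the only one in which the optimal capacity combines storage with learning. It is empty when $H\le S^2$. For fixed $A$, this is the case in which the world has about as many parameters as the agent has steps, or more, as the big world hypothesis envisages (Javed & Sutton, 2024).

**Example 1.** Let $A=2$ and $H=S^2$. An agent that stores nothing attains regret $O(S^{3/2}\sqrt{\log S})$. Any regret $\delta=o(S^{3/2})$ requires $(1-o(1))\,d\log_2(H/\delta)$ bits, which is at least $(\frac12-o(1))\,d\log_2S$. A frozen agent attains the same regret with $(1+o(1))\,d\log_2(H/\delta)$ bits.

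**The role of generality.** Definition 2 asks one code to work for all rewards, and Theorem 1 needs this. Suppose instead that the reward were fixed before a random code is drawn. The agent could then store independent samples and run the phases of Appendix B on them. For $\delta$ above an absolute constant this takes $O(SA\ell(H/\delta)^2\log S)$ bits, which can be $o(d)$ even when $\delta=o(\sqrt{SH})$.

**What is left open.** The regret scales in Theorems 1 and 2 differ by a factor $\sqrt{A\ell}$. The capacity bounds differ by $O(d\log(A\ell))$ in addition to the term involving $\beta^\kappa$. We have not closed these gaps. Our proof gives $\kappa=1/114$, so the lower bound is meant asymptotically. It also uses rewards that depend on the next state.

### 4.4 Implications of irreversibility

Outside $\mathcal F_{\rm mix}$, an agent may have to decide whether to enter a region before it has observed that region.

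**Theorem 3 (one irreversible choice).** *Let $S\ge3$ and $0<\delta\le H$. For an absolute constant $C$, every agent with regret $\delta$ on the family of all kernels satisfies*
$$B\ge\left(1-\frac2S\right)d\left(\log_2\frac H\delta-C\right).$$

The proof, in Appendix C, adds a single entrance state to a mixing world.

## 5 RELATED WORK

**World model theorems.** Richens et al. (2025) extract transition models from goal-conditioned agents, and Cifuentes (2026) treats stochastic agents and partial observability. Harwood et al. (2026) compute the information that one optimal policy carries about its environment. Yamin et al. (2026) study what the memory of a generalist must encode. The closest work is Anonymous (2026), from which we take the capacity model and the idea of testing one action against a constant reward. Its capacity lower bound concerns frozen agents with $\delta<1/8$. Theorem 1 covers all learners and extends to $\delta$ of order $\sqrt{SH}$.

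**Learning with side information.** The code in Theorem 2 uses the binning idea of Wyner & Ziv (1976). Wetterwald et al. (2026) study a scalar parameter estimated from $n$ samples and a $k$-valued message from an informed helper. They obtain squared error about $1/(nk^2)$, so each additional bit helps. Corollary 1 shows a long plateau instead. Shufaro et al. (2025) relate Bayesian regret to information about the optimal decision, whereas our code is written before the reward determines that decision. Jin et al. (2020) show that preparing for all rewards costs an extra factor $S$ in samples. We know of no earlier result giving the threshold $B^\circ$.

**Techniques.** Our learner combines phased value iteration (Kearns & Singh, 1999) with action elimination (Even-Dar et al., 2006). In the lower bound, the chain-rule choice of an uninformative round follows the pinning arguments of Montanari (2008) and Raghavendra & Tan (2012). Hiding one bit per state follows Assouad's method.

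## 6 CONCLUSIONS

We bounded the capacity of general agents that pay for their own exploration. In mixing worlds with fixed $A$ and polynomial horizons, the bounds agree to first order away from the regret scale $\sqrt{SH}$, where the capacity jumps.

**Takeaway.** In these worlds, a fixed fraction of the threshold capacity improves worst-case regret by at most a logarithmic factor over storing nothing. A guarantee of gradual gains from pretraining needs a further assumption, such as free samples, restricted rewards or structured dynamics.

## A PROOF OF THEOREM 1

The proof has three steps. **Step 1** expresses capacity through the binary digits of a random kernel. **Step 2** shows that the code nearly determines each digit from the earlier ones. **Step 3** sums over digits. We write $\operatorname{Ent}$ for Shannon entropy and $I$ for mutual information, both in bits.

**Step 1: a random world.** Let $N=S^2A\le2d$. Draw $\theta=(\theta_{s,a,s'})$ uniformly from $[0,1)^N$, and let $M_{s,a}=\operatorname{avg}_{s'}\theta_{s,a,s'}$. Define
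$$P_\theta(s'\mid s,a)=\frac1S\left(1+\frac{\theta_{s,a,s'}-M_{s,a}}4\right).\tag{2}$$
All entries lie in $[\frac3{4S},\frac5{4S}]$. We call a kernel with this property *flat*. Flat kernels belong to $\mathcal F_{\rm mix}$.

Let $c=c(P_\theta)$, and let $\Theta_j=\lfloor2^j\theta\rfloor$ coordinatewise. Given $\Theta_j$, the vector $M\in\mathbb R^{SA}$ is distributed as a translate of $2^{-j}$ times an unconditioned copy of $M$. Its conditional differential entropy is therefore finite and falls by exactly $SA$ bits per level. For $0\le j_0\le j_1$ and $J=j_1-j_0$, this gives $I(\Theta_{j_1};M\mid\Theta_{j_0})=SAJ$, so
$$\operatorname{Ent}(\Theta_{j_1}\mid\Theta_{j_0},M)=NJ-SAJ=dJ.$$
Consequently,
$$B\ge I(c;\Theta_{j_1}\mid\Theta_{j_0},M)=dJ-\operatorname{Ent}(\Theta_{j_1}\mid\Theta_{j_0},M,c).\tag{3}$$

**Step 2: one digit.** Put $\rho_*=\min\{1,S^{3/2}/\delta\}$. Consider a level $j$ for which $\rho=2^{-j}$ lies in $[\delta/H,\rho_*]$, and set
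$$x_j=\max\left\{\frac\rho{\rho_*},\ \frac\delta{H\rho},\ \beta^2\right\}\le1,\qquad\eta=x_j^{1/19},\qquad U=(\Theta_j,M,c).$$

**Lemma A.1** (Proof in Appendix A.1). *There is a random variable $W$ such that, with $\hat\theta=\mathbb E[\theta\mid U,W]$,*
$$I(\theta;W\mid U)\lesssim\eta N,\qquad\mathbb E\|\theta-\hat\theta\|_2^2\lesssim\eta^{1/2}\rho^2N.$$

Given $\Theta_j$, each coordinate of $\theta$ lies in a known interval of length $\rho$. Its next digit says which half contains it. Guess this digit by comparing the corresponding coordinate of $\hat\theta$ with the midpoint.

A wrong guess requires that the coordinate lie within $\eta^{1/6}\rho$ of the midpoint, or that its estimation error exceed $\eta^{1/6}\rho$. The first event has probability at most $2\eta^{1/6}$. By Markov's inequality, the second has probability $O(\eta^{1/6})$ on average over coordinates. The binary entropy of $p$ is at most $2\sqrt p$, so Fano's and Jensen's inequalities give
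$$\operatorname{Ent}(\Theta_{j+1}\mid U)\le I(\theta;W\mid U)+\operatorname{Ent}(\Theta_{j+1}\mid U,W)\lesssim N\eta^{1/12}=Nx_j^{1/228}.\tag{4}$$

**Step 3: all digits.** Let $j_0,\dots,j_1-1$ be the levels considered in Step 2. Their number satisfies $|J-\Lambda|\le1$. If there are none, the theorem is trivial.

The first two terms in the definition of $x_j$ are geometric sequences bounded by one. With $\kappa=1/114$, we therefore have $\sum_jx_j^{1/228}\lesssim1+J\beta^\kappa$. The chain rule, (3) and (4) give
$$B\ge dJ-O\big(d(1+J\beta^\kappa)\big),$$
which is the first bound. The second follows because $\Lambda\le\frac12\log_2S+2\log_2(1/\beta)$ and $\beta^\kappa\log(1/\beta)$ is bounded. ∎

### A.1 Proof of Lemma A.1

We use two auxiliary lemmas. The first supplies data that can be drawn before the reward is chosen.

**Lemma A.2** (Proof in Appendix A.2). *For each integer $T\ge1$, one can associate with every flat kernel $P$ a random variable $Y$, called a bank, with two properties.*

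1. *A rule that does not depend on $P$ turns $Y$ and any policy into a trajectory $(s_0,a_0,\dots,s_{T-1})$. This trajectory has the law of that policy in $P$ with $s_0\sim u$.*
2. *If two flat kernels differ by at most $\rho/(4S)$ in every entry, the KL divergence between their banks is $O(AT\rho^2)$.*

The second relates gaps to immediate rewards.

**Lemma A.3** (Proof in Appendix A.3). *Let $P$ be flat, let $\bar r(s,b)$ be the expected immediate reward, and let $w(s)=\max_b\bar r(s,b)-\frac12$. Then*
$$\operatorname{gap}(s,b)\ge\max_{b'}\bar r(s,b')-\bar r(s,b)-\tfrac23\operatorname{avg}_{s'}|w(s')|.$$

**Part 1: the observations $W$.** The definition of $\eta$ gives
$$\rho\le\eta^{19},\qquad\delta\rho\le\eta^{19}S^{3/2},\qquad\delta\le\eta^{19}H\rho,\qquad\delta^2\le\eta^{19}SH.\tag{5}$$
Choose
$$\tau=\max\left\{\sqrt{\frac\eta S},\frac\delta{\eta^7H\rho}\right\},\quad T=\left\lceil\frac\delta{\eta^7\tau\rho}\right\rceil,\quad L=\left\lceil\frac{S\tau^2}{\eta^4}\right\rceil,\quad R=\rho\left(\tau+\frac1{\sqrt S}\right).$$
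These satisfy
$$\tau^2\le\eta,\quad T-1\le H,\quad L\le\frac{2S\tau^2}{\eta^4},\quad\frac\delta T\le\eta^7R,\quad\frac R\eta\le2,\quad R\le\frac{2\tau\rho}{\sqrt\eta}.\tag{6}$$

Let $o=\rho\Theta_j$ be the lower corner of the cube containing $\theta$. Given $\theta$, draw the following independently:

- banks $Y_1,\dots,Y_L$ for $P_\theta$;
- an array $G\in\{-1,1\}^N$ with independent entries and mean $\tau(\theta-o)/\rho$.

Set $W=(Y_1,\dots,Y_L,G)$.

Conditional mutual information is at most the expected KL divergence to any reference law determined by $U$. As reference, take uniform signs together with banks for the flat kernel $\mathbb E[P_\theta\mid U]$. A sign of mean $\mu$ has divergence $O(\mu^2)$ from a uniform sign. Since $U$ contains $M$ and $\Theta_j$, the reference kernel is within $\rho/(4S)$ of $P_\theta$ in every entry. Lemma A.2 then gives
$$\frac{I(\theta;W\mid U)}N\lesssim\tau^2+\frac{LT\rho^2}{S^2}\lesssim\eta+\frac{\tau^2\rho^2}{S\eta^4}+\frac{\tau\rho\delta}{S\eta^{11}}\lesssim\eta.$$
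The last inequality uses (5), in particular
$$\frac{\tau\rho\delta}S\le\frac{\delta\rho}{S^{3/2}}+\frac{\delta^2}{\eta^7SH}\le2\eta^{12}.$$

It remains to bound the estimation error. Fix an action $a$, and write
$$m_s=\operatorname{avg}_{s'}\mathbb E(\theta_{s,a,s'}-\hat\theta_{s,a,s'})^2.$$
Since $a$ is arbitrary, it suffices to prove
$$\operatorname{avg}_sm_s\lesssim\eta^{1/2}\rho^2.\tag{7}$$

**Part 2: a hidden set of states.** Let $g_{s,s'}=G_{s,a,s'}$. By the chain rule and data processing,
$$\sum_{i=1}^LI(g;Y_i\mid U,Y_{<i})\le I(g;\theta\mid U)\lesssim S^2\tau^2.$$
Choose $i$ with the smallest summand, and put $F=(U,Y_{<i})$ and $Y=Y_i$. Then $I(g;Y\mid F)\lesssim\eta^4S$.

Draw fresh independent uniform signs $\sigma_s$, and let $\mathcal I=\{s:\sigma_s=1\}$. Define an array $\tilde g$ as follows. Its rows in $\mathcal I$ equal those of $g$. Its other rows are drawn jointly, with fresh randomness, from the conditional law of those rows of $g$ given $F$ and $g_{\mathcal I}$.

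For every value of $\sigma$, the pair $(F,\tilde g)$ has the law of $(F,g)$. Thus $\sigma$ is independent of $(F,\tilde g)$. Moreover, $(\sigma,\tilde g)$ is generated from $(F,g)$ and fresh randomness. Hence
$$\sum_sI(\sigma_s;F,\tilde g,Y)\le I(\sigma;F,\tilde g,Y)=I(\sigma;Y\mid F,\tilde g)\le I(\sigma,\tilde g;Y\mid F)\le I(g;Y\mid F)\lesssim\eta^4S.\tag{8}$$
The first inequality uses the independence of the signs.

**Part 3: a statistic that measures the error.** Let $\bar\theta=\mathbb E[\theta\mid F]$, and define
$$X_s=\operatorname{avg}_{s'}(\theta_{s,a,s'}-\bar\theta_{s,a,s'})\,\tilde g_{s,s'}.$$
Fix $\sigma$, and suppress the subscript $(s,a,s')$ below. If $s\in\mathcal I$, then, because $o$ is determined by $F$,
$$\mathbb E[X_s\mid\sigma]=\frac\tau\rho\operatorname{avg}_{s'}\mathbb E(\theta-\bar\theta)(\theta-o)=\frac\tau\rho\operatorname{avg}_{s'}\mathbb E(\theta-\bar\theta)^2.$$

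If $s\notin\mathcal I$, put $\theta^{\mathcal I}=\mathbb E[\theta\mid F,g_{\mathcal I}]$. Given $(F,g_{\mathcal I})$, the row $\tilde g_s$ is independent of $\theta$ and has mean $\tau(\theta^{\mathcal I}-o)/\rho$. Therefore
$$\mathbb E[X_s\mid\sigma]=\frac\tau\rho\operatorname{avg}_{s'}\mathbb E(\theta^{\mathcal I}-\bar\theta)^2.$$

Conditional expectations are orthogonal projections, and $(U,W)$ determines $(F,g_{\mathcal I})$. It follows that
$$\mathbb E(\theta-\bar\theta)^2-\mathbb E(\theta^{\mathcal I}-\bar\theta)^2=\mathbb E(\theta-\theta^{\mathcal I})^2\ge\mathbb E(\theta-\hat\theta)^2.$$
Averaging over $\sigma$ gives
$$\mathbb E[\sigma_sX_s]\ge\frac\tau{2\rho}\,m_s.\tag{9}$$

We also have
$$\mathbb EX_s^2\le\tau^2\rho^2+\rho^2/S\le R^2.\tag{10}$$
Indeed, $|\theta-\bar\theta|\le\rho$ in each coordinate. If $s\in\mathcal I$, then given $(\theta,F)$ the entries of $\tilde g_s$ are independent with means in $[0,\tau]$. If $s\notin\mathcal I$, carry out the resampling by drawing a fresh $\theta'$ from the posterior given $(F,g_{\mathcal I})$ and then drawing signs from $\theta'$. The same statement then holds given $(\theta,\theta',F,g_{\mathcal I})$.

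**Part 4: a reward that tests the statistic.** For each state, draw fresh independent variables
$$Z_s\sim\operatorname{Unif}[-R/\eta,R/\eta],\qquad\nu_s\sim\operatorname{Bernoulli}(\eta^4).$$
Let $\bar P_s=\mathbb E[P_\theta(\cdot\mid s,a)\mid F]$. Every action other than $a$ receives reward $\frac12$, and
$$r(s,a,s')=\frac12+\nu_s\left(\frac{\tilde g_{s,s'}-\bar P_s\cdot\tilde g_s}8-\frac{Z_s}{32}\right).$$
This lies in $[0,1]$ by (6). Put $D_s=X_s-Z_s$. Since $F$ contains $M$, equation (2) gives $\bar r(s,a)=\frac12+\nu_sD_s/32$.

Run the agent with code $c$ and reward $r$ on the bank $Y$, using an independent random seed. Given $\theta$, the bank is independent of $r$, so the simulated trajectory has the correct law. For $t<T$ we have $\gamma^t\ge\gamma^H\ge\frac14$. By (1), some fixed $t<T$ therefore satisfies $\mathbb E\operatorname{gap}(s_t,a_t)\le4\delta/T$.

Let $b_s$ be the action the agent would take at time $t$ if the preceding history were followed by state $s$. Each state occurs at time $t$ with conditional probability at least $3/(4S)$. Thus
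$$\operatorname{avg}_s\mathbb E\operatorname{gap}(s,b_s)\lesssim\delta/T\le\eta^7R.\tag{11}$$

Let $y_s=\mathbf 1\{b_s=a\}$, and let $E_s$ be the event that $y_s\ne\mathbf 1\{D_s>0\}$. Apply Lemma A.3 and separate the term $s'=s$, using $\frac2{3S}\le\frac13$. This gives
$$32\operatorname{gap}(s,b_s)\ge\nu_s\left(\frac23|D_s|\mathbf 1_{E_s}-\frac1S\sum_{s'\ne s}\nu_{s'}|D_{s'}|\right).$$
When $\nu_s=0$ or $E_s$ fails, this holds because gaps are nonnegative.

The vector $\nu$ is independent of $D$, and $\mathbb E|D_{s'}|\le2R/\eta$. The subtracted term therefore has expectation at most $2\eta^7R$. Combining this with (11) and dividing by $\eta^4$ gives
$$\operatorname{avg}_s\mathbb E\big[|D_s|\mathbf 1_{E_s}\mid\nu_s=1\big]\lesssim\eta^3R.$$
Since $Z_s$ is uniform, $\Pr(|D_s|\le\eta R\mid\nu_s=1)\le\eta^2$. Markov's inequality now yields
$$\operatorname{avg}_s\Pr(E_s\mid\nu_s=1)\lesssim\eta^2.\tag{12}$$

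**Part 5: conclusion.** The bit $y_s$ is a function of $(F,\tilde g,Y)$ and of the fresh variables $Z$, $\nu$ and the seed. By (8), Pinsker's inequality and Jensen's inequality,
$$\operatorname{avg}_s\big|\mathbb E[\sigma_sy_s\mid\nu_s=1]\big|\lesssim\eta^2.$$
The pair $(\sigma_s,D_s)$ is independent of $\nu_s$. Together with (12), this gives
$$\operatorname{avg}_s\mathbb E[\sigma_s\mathbf 1\{X_s>Z_s\}]\lesssim\eta^2.$$

Let $X_s'$ be $X_s$ clipped to $[-R/\eta,R/\eta]$. Integrating over $Z_s$ and using $\mathbb E\sigma_s=0$ gives
$$\mathbb E[\sigma_sX_s']=\frac{2R}\eta\,\mathbb E[\sigma_s\mathbf 1\{X_s>Z_s\}].$$
By (10), $\mathbb E|X_s-X_s'|\le(\eta/R)\,\mathbb EX_s^2\le\eta R$. Therefore
$$\operatorname{avg}_s\mathbb E[\sigma_sX_s]\lesssim\eta R\le2\eta^{1/2}\tau\rho.$$
Comparing with (9) proves (7). ∎

### A.2 Proof of Lemma A.2

We use rejection sampling with shared proposals. Draw independent uniform states $z_0,z_1,\dots$. Mark index $0$, and mark each later index independently with probability $\frac13$. A *block* consists of a marked index and the unmarked indices before the next mark.

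For each pair $i<k$ in one block and each action $b$, flip an independent coin with success probability
$$S\,P(z_k\mid z_i,b)-\tfrac12\in[\tfrac14,\tfrac34].$$
The bank consists of the first $T$ blocks, with their states and coins.

The simulation starts at index $0$. If it is at index $i$ and the policy chooses $b$, it moves to the first $k>i$ that is marked or whose coin $(i,k,b)$ succeeds. The next state is $z_k$. Each proposal uses variables that have not been examined before. It is accepted and equals $s'$ with probability
$$\frac1S\left(\frac13+\frac23\Big(SP(s'\mid z_i,b)-\frac12\Big)\right)=\frac23P(s'\mid z_i,b).$$
The accepted state thus has law $P(\cdot\mid z_i,b)$. Every marked index is visited, so $T$ blocks supply at least $T$ states.

Only the coins depend on $P$. Block lengths are geometric with mean $3$, so the expected number of coins is $6AT$. Under the hypothesis of part 2, the success probabilities differ by at most $\rho/4$, and each coin contributes $O(\rho^2)$ to the divergence. ∎

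### A.3 Proof of Lemma A.3

Let $\tilde V=V^*-\frac12-\gamma\,u\cdot V^*$ and $\mu=\operatorname{avg}_s|\tilde V(s)|$. Then
$$Q^*(s,b)=\bar r(s,b)+\gamma\,u\cdot V^*+\gamma(P_{s,b}-u)\cdot\tilde V.$$
By flatness, the last term has absolute value at most $\mu/4$. Maximizing over $b$ gives $|\tilde V(s)-w(s)|\le\mu/4$, and hence $\mu\le\frac43\operatorname{avg}_s|w(s)|$. Comparing $b$ with a maximizer of $\bar r(s,\cdot)$ shows that the gap is at least the difference in immediate rewards minus $\mu/2$. ∎

## B PROOF OF THEOREM 2

**Step 1** gives a contraction whose rate does not depend on $H$. **Step 2** analyzes a learner without a code. **Step 3** constructs the code, and **Step 4** chooses the parameters.

**Step 1: planning in a mixing world.** The vector $P_{s,a}-u/2$ is nonnegative with total mass $\frac12$. The map
$$f\mapsto\max_a\big\{\bar r(\cdot,a)+\gamma(P_{\cdot,a}-u/2)\cdot f\big\}$$
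is therefore a $\frac12$-contraction of $[0,2]^S$ in the supremum norm. Let $f^*$ be its fixed point, and let $q^*(s,a)$ be the expression in braces at $f^*$. The function $f^*+\frac{\gamma H}2\,u\cdot f^*$ solves the Bellman equation, so
$$\operatorname{gap}(s,a)=f^*(s)-q^*(s,a)\in[0,2].$$

Restrict each state to a set of actions that contains an optimal one. Suppose $P'\in\mathcal F_{\rm mix}$ satisfies $\|P'_{s,a}-P_{s,a}\|_1\le\varepsilon$ on the allowed pairs. Let $q'$ be the analogue of $q^*$ for $P'$ with the restricted actions. On the allowed pairs,
$$\|q'-q^*\|_\infty\le3\varepsilon+\tfrac12\|q'-q^*\|_\infty.$$
Every action that is greedy for $q'$ therefore satisfies
$$\operatorname{gap}(s,a)\le12\varepsilon.\tag{13}$$

**Step 2: learning in phases.** Let $e_k=2(3/4)^k$ and $n_k=\lceil C_0\ell/e_k^2\rceil$, where $C_0$ is a large absolute constant. Start with $f_0=0$ and all actions allowed.

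Phase $k\ge1$ lasts $8SAn_k$ steps. At each state, the agent cycles through the allowed actions. For each allowed pair, it computes the average $q_k(s,a)$ of
$$r(s,a,s')+\gamma f_{k-1}(s')-\tfrac\gamma2\,u\cdot f_{k-1}$$
over the first $n_k$ transitions from that pair in this phase. It sets $f_k(s)$ to the maximum of $q_k(s,\cdot)$ over allowed actions, clipped to $[0,2]$. It then discards actions whose estimate is more than $2e_k$ below the largest estimate. If some pair lacks enough samples, the agent behaves arbitrarily from then on.

Run $K$ phases, where $e_K\ge1/H$ and hence $K\lesssim\ell$. Each transition reaches a given state with probability at least $1/(2S)$. By a Chernoff bound, that state has fewer than $An_k$ visits in phase $k$ with probability at most $e^{-n_k}$.

Pre-draw an independent list of next states for each pair and phase. The lists of phase $k$ are independent of $f_{k-1}$. By Hoeffding's inequality, each average is within $e_k/3$ of its conditional mean except with probability $2e^{-2C_0\ell/81}$. For large $C_0$, all these events hold together with probability at least $1-1/H$.

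On this event, we claim that after phase $k$:

- $\|f_k-f^*\|_\infty\le e_k$;
- all optimal actions remain allowed;
- every allowed action has gap at most $4e_k$.

The claims hold for $k=0$. If they hold for $k-1$, then $|q_k-q^*|\le e_{k-1}/2+e_k/3=e_k$ on the allowed pairs, which gives all three for $k$.

On the good event, the phases contribute to (1) at most
$$\sum_{k\le K}8SAn_k\cdot4e_{k-1}\lesssim SA\ell/e_K.\tag{14}$$
The complementary event contributes at most $2H\cdot\frac1H=2$ over the whole trajectory.

**Step 3: the code.** Take a maximal set $\mathcal N$ of rows with entries at least $1/(2S)$ and pairwise $\ell_1$ distances greater than $\varepsilon$. Every row of a mixing kernel is within $\varepsilon$ of a point of $\mathcal N$. Comparing volumes in dimension $S-1$ shows that a ball of radius $y$ contains at most $(1+2y/\varepsilon)^{S-1}$ points of $\mathcal N$.

Given $\zeta>0$, color $\mathcal N$ greedily so that distinct points within distance $2(\zeta+\varepsilon)$ have different colors. This takes at most $(5+4\zeta/\varepsilon)^{S-1}$ colors. For each row of $P$, store the color of a nearest point of $\mathcal N$. Then
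$$B\le d\log_2(5+4\zeta/\varepsilon).\tag{15}$$
An estimate within $\zeta$ of the true row identifies that point, as the only one of the stored color within $\zeta+\varepsilon$ of the estimate.

**Step 4: parameters.** For part 1, let $K$ be the first index with $e_K\le\sqrt{SA\ell/H}$. If $K=0$, the trivial regret bound $H$ suffices. Otherwise $e_K\ge\frac34\sqrt{SA\ell/H}\ge1/H$. Run $K$ phases and then play allowed actions forever. The regret is
$$O(SA\ell/e_K+He_K+1)=O(\sqrt{SAH\ell}).$$

For the other parts, let $C_1$ be a large absolute constant, and put
$$\varepsilon=\frac\delta{C_1H},\qquad\zeta=\frac{C_1S^{3/2}A\ell}\delta.$$
For part 2, store the nearest point of $\mathcal N$ itself for each row. This takes at most $d\log_2(1+4/\varepsilon)$ bits. By (13), the greedy policy has regret at most $12\varepsilon H\le\delta$. This also proves part 3 when $\zeta\ge2$.

If $\zeta<2$, store the colors, and run phases until the first $K$ with $e_K\le\zeta/\sqrt S$. Then $e_K\ge\frac34\zeta/\sqrt S\ge1/H$. By Hoeffding's inequality and a union bound over sign vectors, an empirical row from phase $K$ has $\ell_1$ error above $\zeta$ with probability at most
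$$2^Se^{-n_K\zeta^2/2}\le2^Se^{-C_0\ell S/2}\le\frac1{SAH}.$$
The agent decodes the allowed rows and acts greedily from then on. By (13) and (14), its regret is
$$O(S^{3/2}A\ell/\zeta+\varepsilon H+1)=O(\delta/C_1),$$
where we used that $\zeta<2$ implies $\delta\ge C_1$. This is at most $\delta$ for large $C_1$, and (15) gives the capacity. ∎

## C PROOF OF THEOREM 3

**Step 1: the code determines optimal values.** Call one state the *entrance* and the other $n=S-1$ states the *room*. At the entrance, one action stays put and every other action moves to a uniform room state. The room cannot be left, and it follows a kernel $P_\theta$ from (2) with $n$ in place of $S$.

Fix a reward in the room, and let $v_\theta\in[0,1]$ be the optimal value from a uniform room state, divided by $H$. Suppose $\theta$ and $\theta'$ have the same code and $v_\theta\ge v_{\theta'}$. Give every transition from the entrance the reward $z=(v_\theta+v_{\theta'})/2$.

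The time $t_0\in\{0,1,\dots,\infty\}$ at which the agent chooses to enter has the same law in both worlds. Put $p=\mathbb E\gamma^{t_0+1}$. In world $\theta$, the agent's value at the entrance is at most $H(z+p(v_\theta-z))$, and likewise in world $\theta'$. Compare it with entering at once in the first world and never entering in the second. Adding the two regrets gives
$$2\delta\ge(\gamma-p)H(v_\theta-z)+pH(z-v_{\theta'})=\frac{\gamma H}2(v_\theta-v_{\theta'}).$$
Hence $v_\theta-v_{\theta'}\le8\delta/H$.

**Step 2: the code determines the room.** Write $P=P_\theta$ and $P'=P_{\theta'}$. Fix an action $a$, and let $\phi_s=\operatorname{sign}(P_{s,a}-P'_{s,a})$. Give the other actions reward $\frac12$, and set
$$r(s,a,s')=\tfrac12+\tfrac14\big(\phi_s(s')-P'_{s,a}\cdot\phi_s\big).$$
Then $v_{\theta'}=\frac12$. By flatness, always playing $a$ shows that
$$v_\theta\ge\tfrac12+\tfrac3{16}\operatorname{avg}_s\|P_{s,a}-P'_{s,a}\|_1,$$
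where the average is over the room. Apply Step 1 and sum over $a$. If $\theta$ and $\theta'$ also have the same row means $M$, we obtain $\|\theta-\theta'\|_1\lesssim n^2A\delta/H$.

Let $j=\lfloor\log_2(H/\delta)\rfloor$. Given $(M,c)$, the vector $\Theta_j\in\mathbb Z^{n^2A}$ lies in an $\ell_1$ ball of radius $O(n^2A)$. Such a ball contains $2^{O(n^2A)}$ integer points. Applying (3) to the room with $j_0=0$ and $j_1=j$ gives
$$B\ge An(n-1)\,j-O(n^2A).$$
Since $n^2\le2n(n-1)$ and $An(n-1)=(1-2/S)\,d$, the theorem follows. ∎
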